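# Non-negative ABBA Networks Do Not Need Twice the Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** ABBA networks, introduced by Neacşu, Pesquet, Vasilescu, and Burileanu, have non-negative hidden weights with a block symmetry. They are known to be universal approximators from $\mathbb R^{n_e}$ to $\mathbb R^{n_r}$ with $2(n_e+n_r+2)$ neurons per layer, a symmetric activation, and two signed layers. We remove the doubling, the symmetry, and the first signed layer. For a class of activations containing every non-affine analytic function and the capped leaky ReLU, any even width of at least $\min\{n_e+n_r,\ \max\{2n_e+1,n_r\}+1\}$ suffices. Two more neurons handle every continuous non-affine activation with a nonzero derivative somewhere. The minimum ABBA width exceeds that of signed networks by at most five, and we determine it exactly in several regimes. A convolutional version is also proved.

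**Key words.** Neural networks, non-negative weights, universal approximation, minimum width

**MSC codes.** 41A30, 41A63, 68T07

## 1. Introduction

Networks with non-negative weights are easier to interpret and to analyze than signed ones. With a nondecreasing activation, however, they compute only monotone maps [15]. Neacşu et al. [11] restore expressivity by allowing signed first and last layers and using hidden weights of the form

$$\begin{bmatrix}A&B\\B&A\end{bmatrix},\qquad A,B\geqslant0 .$$

They rewrite any signed network with symmetric activations in this form by storing each neuron together with its opposite [11, Proposition 3.6]. Their universal approximation theorem follows, with $2(n_e+n_r+2)$ neurons per layer [11, Proposition 3.7(ii)]. They identify the larger size of these networks as the main limitation of the method. The symmetry assumption also excludes ReLU, softplus, and GELU.

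**Approach.** We store signed values as small deviations from one shared neuron, which we call the carrier. A new value is built up in the difference between two nearly equal copies of the carrier. The subtractions are postponed to the output layer. The biases are used to separate the two neurons of each ABBA pair, so that they hold unrelated data.

**Contributions.**

- We halve the width in the universal approximation theorem of [11], without symmetry and with a single signed layer (Theorem 3.9).
- We approximate any signed network of width $M$ by non-negative ABBA networks of width at most $M+5$ (Theorem 3.8).
- We find the exact minimum width in several regimes. For scalar outputs and tanh or capped leaky ReLU, it is the least even integer greater than $n_e$ (Corollary 3.11).
- We obtain a convolutional theorem whose channel count does not depend on the receptive field (Theorem 4.1).

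**Outline.** Section 2 reviews earlier work. Sections 3 and 4 treat fully connected and convolutional networks, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Related work

**Non-negative networks.** Approximation of monotone targets by non-negative networks is studied in [10, 13]. For arbitrary continuous targets and non-negative hidden weights, the bound of [11] is the best that we know of. Removing negative weights by adding a common offset and cancelling it elsewhere is an idea found in cortical modeling [12], where inhibitory neurons perform the cancellation.

**Deep narrow networks.** With signed weights, width $n_e+n_r$ suffices for ReLU [3], and width $n_e+n_r+2$ suffices for general activations [6]. Hwang [4] obtains $\max\{2n_e+1,n_r\}$ plus an activation-dependent constant between 0 and 2. Width $n_e$ fails for the usual monotone activations [3, 5]. The minimum signed width has recently been related to immersions of projective spaces [1]. These works impose neither positivity nor weight sharing.

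**Origin of the tools.** We take from [6] the use of neurons as registers and the linearization of the activation. The use of Whitney's general position argument in this setting comes from [4]. Ridge approximation with restricted directions is classical [9]. Splitting schemes and alternating slopes are used for signed networks in [2], and the maximal dimension argument of Appendix A is modeled on control theory [7].

## 3. Narrow ABBA networks

### 3.1. Problem formulation

Let $\mathbb K\subset\mathbb R^{n_e}$ be nonempty and compact. Norms and limits of functions on $\mathbb K$ are uniform. Scalar functions act on vectors componentwise.

**Model 3.1.** The class $\mathcal N^+(\rho,N)$ consists of the networks of arbitrary depth $m$

$$\widetilde T=(\widetilde W_{m+1}\cdot+\widetilde b_{m+1})\circ\widetilde T_m\circ\cdots\circ\widetilde T_1\circ\widetilde W_0,\qquad \widetilde T_i=\rho(\widetilde W_i\cdot+\widetilde b_i),$$

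where $\widetilde W_1,\dots,\widetilde W_m$ are non-negative ABBA matrices with $2N$ rows. The biases and the matrices $\widetilde W_0\in\mathbb R^{2n_e\times n_e}$ and $\widetilde W_{m+1}\in\mathbb R^{n_r\times2N}$ are arbitrary. The *width* is $2N$.

The subclass $\mathcal N^{++}(\rho,N)$ is defined by $\widetilde W_0=[I\ \ 0]^\top$. Only its last layer is signed, and $\widetilde W_1\widetilde W_0$ can be any non-negative $2N\times n_e$ matrix.

### 3.2. Activation functions

The width that we obtain depends on the small perturbations that a single neuron can produce over several layers.

**Definition 3.2.** Let $\mathcal P$ be a set of continuous functions from $\mathbb R$ to $\mathbb R$. A continuous function $u$ is a *profile* of $\mathcal P$ if the following holds for every compact interval $J$ and every $\eta>0$. There are $\psi\in\mathcal P$ of class $C^1$ on $J$, $\varphi\in C(J)$, and $\psi_\epsilon\in\mathcal P$ for small $\epsilon>0$, such that, uniformly on $J$,

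$$\psi_\epsilon=\psi+\epsilon\varphi+o(\epsilon),\qquad |\psi-\mathrm{id}|\leqslant\eta,\quad|\psi'-1|\leqslant\eta,\quad|\varphi-u|\leqslant\eta. \tag{3.1}$$

The set $\mathcal P$ is *rich* if its profiles span a dense subspace of $C(J)$ for every $J$.

Let $\mathcal P(\rho)$ be the smallest set that contains $\rho$ and the increasing affine maps and is closed under composition and locally uniform limits.

**Definition 3.3.** An activation $\rho$ is *admissible* if it is continuous, non-affine, and has a nonzero derivative at some point. It is *flexible* if, in addition and after possibly replacing $\rho$ by $-\rho$, its derivative takes two distinct positive values and $\mathcal P(\rho)$ is rich. For admissible $\rho$, set

$$\kappa=\begin{cases}0&\text{if $\rho$ is flexible,}\\1&\text{if $\rho$ is locally Lipschitz and not flexible,}\\2&\text{otherwise.}\end{cases}$$

Every activation allowed in [11, Proposition 3.7(ii)] is admissible, apart from the affine ones, which must be excluded there too. ReLU, leaky ReLU, and capped ReLU have $\kappa\leqslant1$.

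**Proposition 3.4.** *The following activations are flexible:*

(i) *every continuous function that is $C^\infty$ near a point where $\rho'\neq0$ and $2\rho'\rho'''\neq3(\rho'')^2$, and in particular every non-affine real analytic function on $\mathbb R$;*

(ii) *the Elliot function $t\mapsto t/(1+|t|)$;*

(iii) *the capped leaky ReLU, which is continuous and piecewise affine with successive slopes $\alpha,1,\alpha$, where $0<\alpha<1$.*

See Appendix A for the proof. Item (i) covers tanh, arctan, the logistic function, softplus, ELU, and GELU.

### 3.3. Separating the paired neurons

We first show that weight sharing does not prevent operations on individual values. The components of a tuple $z=(z_0,\dots,z_{w-1})\in C(\mathbb K)^w$ are called *registers*.

**Lemma 3.5.** *Let $\rho$ be admissible, $w\geqslant2$, and $2N\geqslant w+\kappa$. There are a rich set $\mathcal P$ and a closed set $\mathcal Z\subset C(\mathbb K)^w$ with the following properties.*

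(i) *Every affine image of an element of $\mathcal Z$ is a limit of networks in $\mathcal N^{++}(\rho,N)$.*

(ii) *$\mathcal Z$ contains every affine map with a non-negative matrix.*

(iii) *For $i\neq j$, $\lambda\geqslant0$, $c\in\mathbb R$, and $\psi\in\mathcal P$, the set $\mathcal Z$ is stable under*

$$z_i\leftarrow\lambda z_i+c,\qquad z_i\leftarrow z_i+\lambda z_j,\qquad z_i\leftarrow\psi(z_i). \tag{3.2}$$

The proof is in Appendix B.

### 3.4. Storing signed values

Register 0 is the carrier. The next lemma, proved in Appendix C, is the main step.

**Lemma 3.6.** *Let $z\in\mathcal Z$, $i\neq0$, and $\eta>0$, and let $G\colon\mathbb R^{w-1}\to\mathbb R$ be continuous. There are $\tilde z\in\mathcal Z$ and $\epsilon>0$ such that $\tilde z_j=z_j$ for $j\notin\{0,i\}$, and*

$$\|\tilde z_0-z_0\|\leqslant\eta,\qquad\Big\|\frac{\tilde z_i-\tilde z_0}{\epsilon}-G\big((z_j)_{j\neq i}\big)\Big\|\leqslant\eta .$$

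Let $\mathcal Y$ be the closure of the set of tuples

$$y_0=z_0,\qquad y_j=a_jz_j+a_j'z_0\quad(1\leqslant j<w), \tag{3.3}$$

with $z\in\mathcal Z$ and $a_j,a'_j\in\mathbb R$. Affine images of elements of $\mathcal Y$ are again limits of networks in $\mathcal N^{++}(\rho,N)$.

**Proposition 3.7.** *The set $\mathcal Y$ is stable under replacing any register $y_i$, $i\neq0$, by any continuous function of the other registers.*

*Proof.* By continuity, it suffices to treat $y$ of the form (3.3). The new value is then a continuous function $G$ of $(z_j)_{j\neq i}$. Apply Lemma 3.6, read register $i$ as $(\tilde z_i-\tilde z_0)/\epsilon$, and keep the other coefficients. These coefficients do not depend on $\eta$, so the resulting tuple tends to the required one as $\eta\to0$. ∎

We call this operation *writing* in register $i$. A register other than the carrier is *free* if its value is no longer needed.

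### 3.5. Link with signed networks

**Theorem 3.8.** *Let $T$ be a signed feedforward network with at most $M$ neurons per hidden layer, arbitrary continuous componentwise activations, and an affine output layer. If $\rho$ is admissible and $2N\geqslant M+2+\kappa$, then $T$ is a limit on $\mathbb K$ of networks in $\mathcal N^{++}(\rho,N)$.*

*Proof.* Pad the hidden layers of $T$ to width $M$ and take $w=M+2$. Let $W_1x+b_1$ be its first preactivation. For large $\mu$, the registers

$$z_0=\mu\sum_kx_k,\qquad z_j=z_0+(W_1x+b_1)_j\quad(1\leqslant j\leqslant M),\qquad z_{M+1}=0$$

have non-negative coefficients in $x$. Hence some element of $\mathcal Y$ holds these $M$ preactivations and has a free register.

We can replace any of the $M$ values by a continuous function of all of them: write the result in the free register, and release the old one. A componentwise activation consists of $M$ such replacements. By Gaussian elimination, an invertible affine map of $\mathbb R^M$ consists of finitely many, and the other affine maps are limits of invertible ones. Thus an element of $\mathcal Y$ holds the last hidden layer of $T$. ∎

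### 3.6. Expressivity at half the width

Set

$$\omega=\min\big\{n_e+n_r,\ \max\{2n_e+1,n_r\}+1\big\}.$$

Our main result is the following.

**Theorem 3.9.** *Let $\rho$ be admissible and let $2N\geqslant\omega+\kappa$. For every continuous $f\colon\mathbb R^{n_e}\to\mathbb R^{n_r}$, every nonempty compact $\mathbb K$, and every $\eta>0$, there is $\widetilde T\in\mathcal N^{++}(\rho,N)$ such that*

$$(\forall x\in\mathbb K)\qquad\|\widetilde T(x)-f(x)\|<\eta .$$

*Proof.* Write $n=n_e$ and take $w=\omega$. Start from $(x_1,\dots,x_n,0,\dots,0)\in\mathcal Y$, whose carrier is $x_1$. If $\omega=n+n_r$, write $f_1,\dots,f_{n_r}$ in the free registers.

Otherwise, append zero components to $f$ so that $n_r\geqslant2n+1$ and $w=n_r+1$. Consider

$$\pi_r(x)=\big(x_1,\dots,x_r,f_1(x),\dots,f_{2n+1-r}(x)\big),\qquad1\leqslant r\leqslant n .$$

We may assume that all these maps are injective. To see this, approximate $f$ by a polynomial map and add a small linear map $L$. The case $r=n$ is clear. For $r<n$, the pairs $x\neq x'$ sharing their first $r$ coordinates form a manifold of dimension $2n-r$. For each pair, the equality $\pi_r(x)=\pi_r(x')$ imposes $2n+1-r$ independent affine conditions on $L$. The bad triples $(x,x',L)$ therefore form a manifold of dimension $nn_r-1$. Its projection onto the space of matrices $L$ has measure zero.

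By injectivity, compactness, and Tietze's theorem, every continuous function on $\mathbb K$ is a continuous function of $\pi_r$.

First write $f_1,\dots,f_{n+1}$, so that the registers hold $\pi_n$. Whenever they hold $\pi_r$, one register is free, since $w\geqslant2n+2$. If $r\geqslant2$, write $f_{2n+2-r}$ there and release $x_r$. The registers now hold $\pi_{r-1}$. On reaching $\pi_1=(x_1,f_1,\dots,f_{2n})$, write the remaining components of $f$ in the $n_r-2n$ free registers. ∎

The theorem of [11] takes $N=n_e+n_r+2$. Theorem 3.9 always allows $N=\lceil(n_e+n_r+2)/2\rceil$, and allows $N=\lceil(n_e+n_r)/2\rceil$ for flexible activations. With $n_e=784$, $n_r=10$, and the capped leaky ReLU used in [11], the width drops from 1592 to 794.

### 3.7. Lower bounds and optimality

Call a class *universal* if it is dense in $C(\mathbb K)^{n_r}$ for every $\mathbb K$.

**Proposition 3.10.** *Let $\rho$ be continuous and nondecreasing.*

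(i) *If $\mathcal N^+(\rho,N)$ is universal, then $2N\geqslant n_e+1$.*

(ii) *If $\mathcal N^{++}(\rho,N)$ is universal, or if $\rho$ is convex and $\mathcal N^+(\rho,N)$ is universal, then $2N\geqslant n_r+1$.*

Item (i) is the known obstruction for signed networks [3, 5], while (ii) is caused by positivity. Both are proved in Appendix D.

Let $w_{\mathcal A}$ be the least width $2N$ for which $\mathcal N^+(\rho,N)$ is universal. Let $w_{\rm s}$ be the least universal width of signed networks with the same activation.

**Corollary 3.11.** *For every admissible $\rho$ and all $n_e,n_r$,*

$$w_{\rm s}\leqslant w_{\mathcal A}\leqslant w_{\rm s}+3+\kappa. \tag{3.4}$$

*If $\rho$ is also nondecreasing, then*

$$w_{\mathcal A}=2\Big\lceil\frac{\max\{n_e,n_r\}+1}{2}\Big\rceil$$

*in each of the following cases:*

(i) *$\rho$ is flexible and $n_r=1$;*

(ii) *$\rho$ is locally Lipschitz, for example ReLU, $n_r=1$, and $n_e$ is even;*

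(iii) *$\rho$ is flexible and convex, for example softplus, and either $n_e=1$ or $n_r\geqslant2n_e+1$.*

*Proof.* ABBA networks are signed networks, so (3.4) follows from Theorem 3.8. In the three listed cases, $\omega=\max\{n_e,n_r\}+1$. Theorem 3.9 and Proposition 3.10 then give the same even integer. ∎

## 4. Convolutional networks

Let $\mathbb K\subset\mathbb R^{\zeta_e}$ be nonempty and compact, and let $\Omega\subset\mathbb Z^d$ be finite. For signals $x\colon\mathbb Z^d\to\mathbb K$, consider

$$(Tx)(\mathbf n)=f\big((x(\mathbf n-\mathbf k))_{\mathbf k\in\Omega}\big)\in\mathbb R^{\zeta_r}, \tag{4.1}$$

where $f$ is continuous. Up to a final decimation, this covers every signed convolutional network with finite kernels, one bias per channel, and continuous componentwise activations.

**Theorem 4.1.** *Let $\rho$ be admissible and $2N\geqslant\zeta_e+\zeta_r+1+\kappa$. Every map (4.1) is approximated, uniformly in $x$ and $\mathbf n$, by convolutional ABBA networks with $2N$ hidden channels. Their kernels are finite and non-negative, except for a signed pointwise output layer.*

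The proof is in Appendix E.

## 5. Conclusions

Positivity and the ABBA structure together cost at most five neurons of width for universal approximation, in all dimensions and for all admissible activations. One signed layer suffices, and for nondecreasing activations one is necessary.

**Limitations.** Our networks may be very deep and have large output weights, so we do not claim small Lipschitz bounds. Unlike [11, Proposition 3.6], Theorem 3.8 is approximate and does not preserve depth.

For ReLU, a large size is sometimes unavoidable. Along a line, every preactivation of a network in $\mathcal N^+(\rho,N)$ is convex, so each neuron creates at most two breakpoints. A signed network of width two and depth $L$ computes a sawtooth alternating between 0 and 1 over $2^L$ pieces [14]. Approximating it with error below $1/2$ therefore takes at least $(2^L-1)/2$ neurons.

The exact value of $w_{\mathcal A}$ is not determined in general. For ReLU with $n_r=1$ and $n_e$ odd, our bounds leave the two values $n_e+1$ and $n_e+3$.

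## Appendix A. Proof of Proposition 3.4

**(i)** The assumption is an open condition and prevents $\rho''$ from vanishing on a neighborhood. After moving the point $\xi$ and changing the sign of $\rho$ if needed, we have $\rho'(\xi)>0$ and

$$\gamma(t)=\frac{\rho(\xi+t)-\rho(\xi)}{\rho'(\xi)}=t+at^2+bt^3+O(t^4),\qquad a\neq0,\quad b\neq a^2 .$$

In particular, $\rho'$ takes two distinct positive values. We show that every monomial $t^q$ is a profile of $\mathcal P(\rho)$.

A *word* $\chi$ is a finite sequence of maps, each equal to $\gamma$ or to a positive dilation. We use the same letter for their composition. For a smooth germ $v$ at 0, put $\chi^*v=(v\circ\chi)/\chi'$. This induces an invertible linear map on the space $\mathcal J_q$ of Taylor polynomials of order $q$, and $(\chi\circ\psi)^*=\psi^*\chi^*$.

Let $V_\chi$ be the span of the germs $\chi_1^*1$ and $\chi_1^*t$, where $\chi_1$ runs over the initial segments of $\chi$, including the empty and full ones. Then

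$$V_{\chi\circ\psi}=V_\psi+\psi^*V_\chi. \tag{A.1}$$

Inserting $t\mapsto t+\epsilon(c+c't)$ after $\chi_1$ changes $\chi$ by $\epsilon\chi'\cdot\chi_1^*(c+c't)+O(\epsilon^2)$. The first-order effects of several insertions add. Hence, for every $v\in V_\chi$, there are $\chi_\epsilon\in\mathcal P(\rho)$ such that, uniformly near 0,

$$\chi_\epsilon=\chi+\epsilon\chi'v+O(\epsilon^2). \tag{A.2}$$

Let $U\subset\mathcal J_q$ be spanned by the images of all the spaces $V_\chi$. By (A.1), it is invariant under every $\psi^*$. Dilation by 2 multiplies $t^j$ by $2^{j-1}$. These eigenvalues are distinct, so $U$ is spanned by monomials. It contains $1$ and $t$, and

$$\gamma^*t=t-at^2+2(a^2-b)t^3+O(t^4),\qquad\gamma^*t^j=t^j+(j-2)at^{j+1}+O(t^{j+2}).$$

The first expansion supplies $t^2$ and $t^3$, and the second supplies all higher monomials. Thus $U=\mathcal J_q$.

Choose a word $\psi$ for which the image of $V_\psi$ in $\mathcal J_q$ has maximal dimension. By (A.1) and maximality, this image contains that of $\psi^*V_\chi$ for every $\chi$. It therefore contains $\psi^*U=\mathcal J_q$. Append a dilation so that $\psi'(0)=1$, and choose $v\in V_\psi$ with $v=t^q+O(t^{q+1})$. For fixed small $\delta>0$, (A.2) gives on $J$

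$$\delta^{-1}\psi_{\epsilon\delta^{1-q}}(\delta t)=\delta^{-1}\psi(\delta t)+\epsilon\,\delta^{-q}\psi'(\delta t)v(\delta t)+O(\epsilon^2).$$

As $\delta\to0$, the first term on the right tends to $t$ in $C^1(J)$, and the coefficient of $\epsilon$ tends uniformly to $t^q$. This proves (3.1).

Finally, suppose that a nonconstant analytic $\rho$ fails the assumption. Its Schwarzian derivative then vanishes on an interval, so it is a fractional linear map there. Since $\rho$ is analytic on all of $\mathbb R$, this map has no real pole, and $\rho$ is affine.

**(ii)** The derivative takes distinct positive values, and

$$s+\epsilon^{-1}\rho(\epsilon(t-s))=t-\epsilon(t-s)|t-s|+O(\epsilon^2).$$

Hence $-(t-s)|t-s|$ is a profile for every $s$. Difference quotients in $s$ put all functions $|t-s|$ in the closed span of the profiles. These functions span a dense subspace of $C(J)$.

**(iii)** The derivative takes the values $\alpha$ and 1. Zooming in at the two breakpoints shows that $\mathcal P(\rho)$ contains the continuous maps equal to the identity on the left of any given point and of slope $1/\alpha$, or $\alpha$, on its right. Their compositions give slopes alternating between $1$ and $1/\alpha$ at arbitrarily chosen points. Fine alternation gives $t+\epsilon\max\{t-s,0\}$ in the limit, for $0<\epsilon\leqslant1/\alpha-1$. The profiles $\max\{t-s,0\}$ span a dense subspace of $C(J)$. ∎

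## Appendix B. Proof of Lemma 3.5

Let $\bar k=k\pm N$ be the partner of neuron $k$. With $E_{kl}$ denoting the matrix units, $F_{kl}=E_{kl}+E_{\bar k\bar l}$ is an ABBA matrix.

Let $\mathcal H$ be the smallest closed subset of $C(\mathbb K)^{2N}$ that contains the affine maps with non-negative matrices and is stable under $h\mapsto\rho(h)$ and $h\mapsto Wh+b$, for non-negative ABBA matrices $W$. If $\rho'(\xi)=s\neq0$, then

$$\frac{\rho(\xi+\delta h)-\rho(\xi)}{\delta|s|}\longrightarrow\operatorname{sign}(s)\,h\qquad(\delta\downarrow0). \tag{B.1}$$

Non-negative ABBA matrices are closed under products. Together with (B.1), this shows that affine images of elements of $\mathcal H$ are limits of networks in $\mathcal N^{++}(\rho,N)$.

If $s<0$, then $\mathcal H$ is stable under $h\mapsto-h$, and hence under $-\rho$. We may therefore change the sign of $\rho$ to make any chosen nonzero derivative positive.

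Put $\mathcal H'=\mathcal H$ if $\kappa\leqslant1$. If $\kappa=2$, let $\mathcal H'$ be the closure of the projection of $\mathcal H$ onto the first $N-1$ pairs. Define $\mathcal Z$ as the closure of the tuples

$$(d_jh_{k_j}+c_j)_{0\leqslant j<w},\qquad h\in\mathcal H',\quad d_j>0,\quad c_j\in\mathbb R,\quad k_j\text{ distinct}. \tag{B.2}$$

Properties (i) and (ii) and the first operation in (3.2) are immediate. By continuity, the other two operations need only be checked on the tuples (B.2).

If $\kappa=0$, take $\mathcal P=\mathcal P(\rho)$. Otherwise take

$$\mathcal P=\{t\mapsto t+\epsilon\rho(\lambda t+b):\ \epsilon\geqslant0,\ \lambda>0,\ b\in\mathbb R\}. \tag{B.3}$$

The functions $\rho(\lambda\cdot+b)$ are profiles of (B.3), and $\rho$ is not a polynomial by Proposition 3.4. Richness follows from the argument of [8]. A measure $\mu$ on $J$ that annihilates these profiles also annihilates $(\rho*g)(\lambda\cdot+b)$ for every smooth compactly supported $g$. Differentiating $q$ times in $\lambda$ and letting $\lambda\downarrow0$ gives $(\rho*g)^{(q)}(b)\int t^q\,d\mu=0$. The first factor is nonzero for some $g$ and $b$. All moments of $\mu$ therefore vanish, and $\mu=0$.

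**Case $\kappa=0$.** Choose derivative values $0<s'<s$. Linearize as in (B.1), using slope $s'$ at neuron $k$ and slope $s$ elsewhere. This multiplies $h_k$ alone by $r=s'/s<1$. We can also multiply it by $1/r$, by multiplying its partner by $r$ and the pair by $1/r$.

For $k\neq l$, multiply $h_l$ by $r^{-p}$, apply $I+\lambda r^pF_{kl}$, and multiply neuron $l$ by $r^p$. This adds $\lambda h_l$ to $h_k$ and changes $h_{\bar k}$ by $O(r^p)$. Letting $p\to\infty$ gives the second operation.

Next, multiply every neuron except $k$ by $r^p$ and add $\xi$ to these neurons. Apply $\rho$, then subtract $\rho(\xi)$ from them and multiply them by $r^{-p}$. In the limit, $h_k$ becomes $\rho(h_k)$ and the others are multiplied by $s>0$, a factor absorbed in (B.2). Since we may first rescale and translate $h$ so that $h_k=z_i$, this gives $z_i\leftarrow\rho(z_i)$. Compositions and limits give the third operation.

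**Case $\kappa=1$.** We first show that any single neuron can be set to zero within $\mathcal H$. There are a derivative value $s\neq0$ and a number $\beta<1$ such that, for every small $\ell>0$, the oscillation of $\rho$ on some interval of length $\ell$ is at most $\beta|s|\ell$:

- If $|\rho'|$ takes two values, let $|s|$ be the larger and use intervals at a point with the smaller one.
- Otherwise $\rho$ is $|s|$-Lipschitz and, being non-affine, has derivatives of both signs. For small $\ell$, the function $b\mapsto\rho(b+\ell)-\rho(b)$ has a zero. On the corresponding interval, the oscillation is at most $|s|\ell/2$.

Assume $s>0$. Use (B.1) on all neurons except $k$, and choose the bias of neuron $k$ to place the range of $\delta h_k$ in such an interval. The oscillation of $h_k$ is multiplied by at most $\beta$, while the other neurons change arbitrarily little. Iterating and subtracting a constant sets $h_k$ to zero in the limit.

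Let $l$ be a neuron used in (B.2). We can arrange that $\bar l$ is unused and zero. If it is already unused, set it to zero. Otherwise, since $w<2N$, another pair contains an unused neuron $u$. Set $h_u$ to zero and apply $I+\delta F_{u\bar l}$. Neuron $u$ now holds $\delta h_{\bar l}$, and $h_{\bar u}$ changes by $O(\delta)$. Read the old value of $\bar l$ from $u$, and set neuron $\bar l$ to zero. The tuple changes by $O(\delta)$, which is harmless because $\mathcal Z$ is closed.

When $h_{\bar l}=0$, the matrix $I+\lambda F_{kl}$ performs the second operation exactly. For the third, arrange that $h_l=z_i$ and apply $\delta I+\lambda F_{\bar ll}$, with bias $b$ at $\bar l$ and $\xi$ elsewhere. Apply $\rho$, subtract $\rho(\xi)$ outside $\bar l$, and apply $(\delta s)^{-1}I+\epsilon F_{l\bar l}$. As $\delta\to0$, neuron $l$ tends to $z_i+\epsilon\rho(\lambda z_i+b)$, and the other used neurons tend to their old values.

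**Case $\kappa=2$.** Overwrite the last pair with a copy of one of the other pairs. Apply $\rho$ to this copy while passing the first $N-1$ pairs through (B.1), and add $\epsilon$ times the result to the original pair. Doing this for each pair shows that $\mathcal H'$ is stable under $\mathrm{id}+\epsilon\rho$. After affine changes, it is stable under the simultaneous updates

$$h_k\leftarrow h_k+\epsilon X_{b_k}(h_k),\qquad X_b(t)=\frac{\rho(\delta t+b)-\rho(b)}{\delta}, \tag{B.4}$$

with arbitrary $b_k$. By continuity of $\rho$, uniformly for bounded $t$,

$$\int_a^{a'}X_b(t)\,db=\frac1\delta\Big(\int_{a'}^{a'+\delta t}\rho-\int_a^{a+\delta t}\rho\Big)\longrightarrow\big(\rho(a')-\rho(a)\big)t\qquad(\delta\downarrow0).$$

Assign to each neuron a chord of $\rho$, of slope $\sigma_k$. Fix a large bounded interval and $\eta>0$. Taking $\delta$ small and then a Riemann sum with $L$ terms, we find $L$ biases for each neuron such that the average of the corresponding $X_b(t)$ is within $\eta$ of $\sigma_kt$ on this interval.

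One cycle of (B.4) through these biases, with step $\epsilon/L$, is an Euler step for $t'=\sigma_kt$ with error at most $\epsilon(\eta+o(1))$. Take $1/\epsilon$ to be an integer and run $1/\epsilon$ cycles. By the discrete Grönwall inequality, the result is within $O(\eta)+o(1)$ of $e^{\sigma_k}h_k$. Thus $\mathcal H'$ is stable under $\operatorname{diag}(e^{\sigma_k})$.

Since $\rho$ is non-affine, it has chord slopes $\sigma<\sigma'$. We can therefore multiply any single neuron by $r=e^{\sigma-\sigma'}<1$. The argument for $\kappa=0$ now applies to $\mathcal H'$ with the activation $\mathrm{id}+\epsilon\rho$, whose derivative at $\xi$ is positive. It gives the second operation and, after affine conjugation, all the maps (B.3). ∎

## Appendix C. Proof of Lemma 3.6

Let $v=(v_1,\dots,v_p)$ list the registers other than $0$ and $i$. The list may be empty.

**An ordered ridge expansion.** Approximate $G$ on the range of $(z_0,v)$ by a polynomial, of degree less than some integer $D\geqslant2$. Put

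$$a(\tau)=(\tau,\tau^D,\dots,\tau^{D^{p-1}}).$$

Choose $\tau_0>0$ such that $\|a(\tau)^\top v\|\leqslant\eta/2$ for $0<\tau\leqslant\tau_0$.

For $q<D$, expand $(z_0+a(\tau)^\top v)^q$. By uniqueness of base-$D$ expansions, distinct monomials in $(z_0,v)$ come with distinct powers of $\tau$. Interpolation in $\tau$ then expresses each monomial of degree $q$ as a linear combination of finitely many such $q$-th powers, with $0<\tau\leqslant\tau_0$.

Approximate each power by a combination of profiles of $\mathcal P$, and sort the terms by increasing $\tau$. We obtain profiles $u_l$, nonzero reals $c_l$, and vectors $0=a_0\leqslant a_1\leqslant\dots\leqslant a_L$, ordered componentwise, such that

$$\Big\|G(z_0,v)-\sum_{l=1}^Lc_lu_l(z_0+a_l^\top v)\Big\|\leqslant\frac\eta2,\qquad\|a_L^\top v\|\leqslant\frac\eta2. \tag{C.1}$$

**Building the difference.** Call $(g,e)\in C(\mathbb K)^2$ *attainable* if there are continuous $e^\pm$ with $e=e^+-e^-$ such that, for all small $\epsilon>0$, some element of $\mathcal Z$ holds

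$$g+\epsilon e^-+o(\epsilon)\ \text{ in register }0,\qquad g+\epsilon e^++o(\epsilon)\ \text{ in register }i,$$

and holds $v$ elsewhere. Resetting register $i$ and adding $z_0$ to it shows that $(z_0,0)$ is attainable. Two moves preserve attainability.

First, for $a\geqslant0$, adding $a^\top v$ to both registers gives

$$(g,e)\mapsto(g+a^\top v,\ e). \tag{C.2}$$

Second, let $\psi,\psi_\epsilon,\varphi$ be as in (3.1), on an interval containing $g(\mathbb K)$ in its interior. For $c>0$, apply $\psi$ to register 0 and $\psi_{c\epsilon}$ to register $i$. For $c<0$, apply $\psi_{|c|\epsilon}$ to register 0 and $\psi$ to register $i$. Since $\psi'$ and $\varphi$ are uniformly continuous, both cases give

$$(g,e)\mapsto\big(\psi(g),\ \psi'(g)e+c\,\varphi(g)\big). \tag{C.3}$$

Fix $J$ containing the ranges of all the functions $z_0+a_l^\top v$ in its interior. For $l=1,\dots,L$, apply (C.2) with $a=a_l-a_{l-1}$, and then (C.3) with $c=c_l$, the profile $u_l$, and a tolerance $\eta'$ in (3.1). By induction on $l$, these moves are valid for small $\eta'$, and the final pair tends to

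$$\Big(z_0+a_L^\top v,\ \sum_{l=1}^Lc_lu_l(z_0+a_l^\top v)\Big)$$

as $\eta'\to0$. Choose $\eta'$ small and then $\epsilon$ small. The lemma follows from (C.1). ∎

## Appendix D. Proof of Proposition 3.10

**(i)** Suppose that $2N\leqslant n_e$. View the network as a signed one and pad its hidden layers to width $n_e$. Perturb the matrices to make them invertible, and replace $\rho$ by $\rho+\delta\,\mathrm{id}$. Each output becomes an affine function of a homeomorphism of $\mathbb R^{n_e}$, so its minimum over the unit ball is attained on the sphere. This property passes to uniform limits and fails for $x\mapsto\|x\|^2$.

**(ii)** Let $e_1$ be the first basis vector. Along $t\mapsto te_1$, every hidden neuron is nondecreasing in the first case and convex in the second. In both cases it is quasiconvex.

Suppose that $2N\leqslant n_r$. Then $t\mapsto u^\top\widetilde T(te_1)$ is quasiconvex for some unit vector $u$. Indeed, if $\widetilde W_{m+1}$ has rank less than $n_r$, take $u$ orthogonal to its range. Otherwise it is invertible, and we take a normalized row of its inverse.

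Choose a continuous $f$ such that, for $j\in\{0,\dots,4n_r\}$, the value $f(je_1)$ is zero for even $j$ and runs through all signed basis vectors for odd $j$. Some odd $j$ satisfies $u^\top f(je_1)\geqslant n_r^{-1/2}$. By quasiconvexity, the approximation error is at least $n_r^{-1/2}/2$ at one of the points $(j-1)e_1$, $je_1$, $(j+1)e_1$. ∎

## Appendix E. Proof of Theorem 4.1

The space $\mathbb X=\mathbb K^{\mathbb Z^d}$ is compact in the product topology. Identify a channel of a network with unit strides with the continuous function on $\mathbb X$ that gives its value at the origin. Delaying a channel by $\mathbf k$ is a linear isometry $S_{\mathbf k}$ of $C(\mathbb X)$.

Repeat Appendix B on $\mathbb X$, starting from the affine functions of $x(\mathbf 0)$ with non-negative matrices and allowing non-negative ABBA convolutions. In the proofs of the second operation, replace $F_{kl}$ by $F_{kl}S_{\mathbf k}$. The unwanted term at the partner neuron is still $O(r^p)$ when $\kappa\in\{0,2\}$, and zero when $\kappa=1$. We obtain the additional operation

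$$z_i\leftarrow z_i+\lambda S_{\mathbf k}z_j\qquad(i\neq j,\ \lambda\geqslant0).$$

Take $w=\zeta_e+\zeta_r+1$ registers: a carrier, the input channels, and one register per output. Move (C.2) is now available with $v$ equal to the list of input channels delayed by all $\mathbf k\in\Omega$. Appendix C therefore writes any continuous function of this list in an output register, changing the carrier arbitrarily little and leaving the other registers fixed.

As in Proposition 3.7, write the components of $f$ one after another. This approximates $(Tx)(\mathbf 0)$ uniformly on $\mathbb X$. Shift invariance gives the same accuracy at every $\mathbf n$. ∎

## References

[1] B. Chu and B. Weinkove, *The minimal width of neural networks and immersions of real projective space*, arXiv:2610.20229, 2026.

[2] Y. Duan, L. Li, G. Ji, and Y. Cai, *Vanilla feedforward neural networks as a discretization of dynamical systems*, arXiv:2209.10909, 2022.

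[3] B. Hanin and M. Sellke, *Approximating continuous functions by ReLU nets of minimal width*, arXiv:1710.11278, 2017.

[4] G. Hwang, *Minimum width for deep, narrow MLP: A diffeomorphism approach*, arXiv:2308.15873, 2023.

[5] J. Johnson, *Deep, skinny neural networks are not universal approximators*, Proc. Int. Conf. Learn. Represent., 2019.

[6] P. Kidger and T. Lyons, *Universal approximation with deep narrow networks*, Proc. Conf. Learn. Theory, 2020, pp. 2306–2327.

[7] A. J. Krener, *A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems*, SIAM J. Control, vol. 12, 1974.

[8] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks, vol. 6, 1993, pp. 861–867.

[9] V. Y. Lin and A. Pinkus, *Fundamentality of ridge functions*, J. Approx. Theory, vol. 75, 1993.

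[10] D. Mikulincer and D. Reichman, *Size and depth of monotone neural networks: Interpolation and approximation*, arXiv:2207.05275, 2022.

[11] A. Neacşu, J.-C. Pesquet, V. Vasilescu, and C. Burileanu, *ABBA neural networks: Coping with positivity, expressivity, and robustness*, SIAM J. Math. Data Sci., vol. 6, no. 3, 2024, doi:10.1137/23M1589591.

[12] C. Parisien, C. H. Anderson, and C. Eliasmith, *Solving the problem of negative synaptic weights in cortical models*, Neural Comput., vol. 20, 2008.

[13] D. Sartor, A. Sinigaglia, and G. A. Susto, *Advancing constrained monotonic neural networks: Achieving universal approximation beyond bounded activations*, arXiv:2505.02537, 2025.

[14] M. Telgarsky, *Benefits of depth in neural networks*, Proc. Conf. Learn. Theory, 2016.

[15] Q. Wang, M. A. Powell, A. Geisa, E. Bridgeford, and J. T. Vogelstein, *Why do networks have inhibitory/negative connections?*, arXiv:2208.03211, 2022.
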